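# Importance Sampling with Temporal Differences in a Markov-Modulated Queue: Exact Complexity Exponents and a KPZ Limit Law

Claude

*Autonomous unpublished manuscript*

A misspecified change of measure makes importance sampling exponentially expensive. Randhawa and Juneja proposed to damp its likelihood ratios with the temporal difference method TD($\lambda$). We determine what their algorithm achieves as the overflow level $B$ grows. Our model is a queue with single arrivals, bounded batch services and finitely many phases that communicate at fixed queue length. It is simulated under any suboptimal level-independent change of measure that makes it unstable, with emptying transitions suppressed and with zero initial estimates.

For every $\lambda<1$, the number of paths needed for vanishing relative error is $B^{\psi+o(1)}$, where $\psi=\frac12+\frac1{\kappa-1}$ and $\kappa\in(1,2]$ is explicit. A constant step-size attains this exponent. No deterministic schedule common to all states improves it, even with averaging. For $\lambda$ below an explicit threshold we have $\psi=3/2$, and at step-sizes of order $B^{-1/2}$ the logarithmic error converges in law to the solution of the Kardar–Parisi–Zhang (KPZ) equation. For queues with one phase, this gives the cost in closed form and shows that the best $\lambda$ is an interior one.

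Additional Key Words and Phrases: Importance sampling, temporal difference methods, rare events, directed polymers, stochastic heat equation

## 1. INTRODUCTION

Consider the probability that a stable queue reaches a large level $B$ before it empties. Importance sampling (IS) estimates it efficiently under one particular exponential change of measure [Parekh and Walrand 1989]. Other state-independent choices need exponentially many paths [Sadowsky 1991].

Randhawa and Juneja [2004] proposed to reduce this sensitivity by temporal difference (TD) learning. Their ITDIS algorithm discounts a likelihood ratio over $j$ steps by $\lambda^{j-1}$ and makes up the difference with current estimates. They proved convergence for a fixed chain when $\lambda\le1/\beta$, where $\beta$ is the largest geometric mean of the likelihood ratio around a cycle. Their experiments suggested that the method tolerates a wrong change of measure and that an intermediate $\lambda$ works best. They left open the rate of convergence and the choice of step-sizes.

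We answer these questions in the limit $B\to\infty$, for the Markov-modulated queues of Assumption 2.1 and the algorithm of Section 2.2. The results are as follows.

(1) For every $\lambda\in[0,1)$ we find the exact exponent $\psi(\lambda)$ of the number of paths required, over all deterministic step-size schedules common to the states (Theorem 4.1). Any damping at all makes the cost polynomial. The exponent equals $3/2$ up to a threshold $\lambda_c$ and then grows without bound as $\lambda\uparrow1$. The threshold is in general different from $1/\beta$.

(2) For $\lambda<\lambda_c$ and a constant step-size we find the limit law of the ratio of the estimate to the true probability (Theorem 4.2). It is the law of the stochastic heat equation, whose logarithm solves the KPZ equation. The queue, the change of measure, $\lambda$ and the step-size enter through a single number.

(3) With one phase this number has a closed form (Corollary 4.4). The resulting cost strictly decreases at $\lambda=0$ and diverges at $\lambda_c$. So the intermediate optimum occurs for every such queue and every admissible change of measure.

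Precup et al. [2000] and Frank et al. [2008] also combined IS with TD, and Ahamed et al. [2006] learned the change of measure by stochastic approximation. These analyses keep the chain fixed. Finite-sample bounds for importance-weighted TD, such as those of Chen et al. [2021] and Peng [2026], control absolute error, which says little about an exponentially small probability.

The closest result on relative error is that of Cheng and Weare [2024]. They bound the relative asymptotic variance of least-squares TD by a polynomial in the number of states, letting the sample size tend to infinity first. Here the sample size and $B$ grow together, the bounds on the exponent match, and the limit is not Gaussian. Intermediate optimal values of $\lambda$ appear in the computed error curves of Singh and Dayan [1998] and in the upper bounds of Kearns and Singh [2000].

Our starting point is that the ITDIS estimate is the partition function of a directed polymer whose environment consists of the simulated paths. We borrow three ideas from that subject:

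- the chaos expansion of Alberts et al. [2014] and Caravenna et al. [2017];
- size-biasing [Birkner 2004];
- testing the environment inside a diffusive tube [Lacoin 2010].

Berger and Lacoin [2021] treat independent heavy-tailed weights. Our weights are dependent, overlap, and have unbounded range. A backward particle like the one in Section 3 is used by Peng [2026] to bound initialization error.

Section 2 describes the model and the algorithm, and Section 3 gives the polymer representation. The main results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limitations. The two theorems are proved in the Appendix.

## 2. MATHEMATICAL FRAMEWORK AND THE ITDIS METHOD

### 2.1 The Queue and the Change of Measure

A state is a pair $x=(\ell,i)$, with level $\ell(x)=\ell\in\mathbb Z$ and phase $i$ in a finite set. Let $P$ and $P'$ be transition kernels that are invariant under shifts of the level.

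ASSUMPTION 2.1.

(a) *$P$ and $P'$ allow the same finitely many types of step. No step raises the level by more than one, and an upward step is possible from every phase.*

(b) *Every phase can be reached from every other by steps that do not change the level.*

(c) *The stationary drift of the level is negative under $P$ and positive under $P'$.*

(d) *$P'$ differs from the kernel $\tilde P$ defined next.*

By (a)–(c) and Perron–Frobenius theory, $P$ has a positive harmonic function $h(\ell,i)=z^\ell h_i$ with $z>1$. The classical optimal change of measure is
$$\tilde P(x,y)=P(x,y)h(y)/h(x).$$
It has a drift $v>0$ and a stationary phase distribution $\pi$.

The assumption covers the $M/M/1$ queue, batch services and Markov-modulated rates. It also covers a queue with external Poisson arrivals inside a Markovian feedback network, provided the other queues have finite buffers and their own arrivals and exits.

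Let $\rho(k)$ be the Perron root of the matrix with entries
$$\sum_d \tilde P\big((0,i),(d,j)\big)^k\,P'\big((0,i),(d,j)\big)^{1-k},$$
the sum being over allowed steps. Then $\log\rho$ is convex and $\rho(0)=\rho(1)=1$. Also $\rho(2)>1$ by (d). Put $\lambda_c=\rho(2)^{-1/2}$.

For $\lambda\le\lambda_c$ let $\kappa=2$. For $\lambda_c<\lambda<1$ let $\kappa$ be the unique root in $(1,2)$ of $\lambda^\kappa\rho(\kappa)=1$. Define
$$\psi(\lambda)=\frac12+\frac1{\kappa-1}.\tag{1}$$
By convexity, $\lambda^p\rho(p)<1$ for $1\le p<\kappa$.

### 2.2 The Algorithm

States at levels $1,\dots,B-1$ are called *interior*. Let $J(x)$ be the probability under $P$ of reaching level $B$ before a level $\le0$. We estimate $J(x_0)$ for a fixed state $x_0$ at level 1.

Steps into levels $\le0$ contribute nothing to $J$. We delete them from $P'$ and renormalize the rows. The resulting kernel $P^+$ differs from $P'$ only at a bounded number of low levels.

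Iteration $t$ generates an independent path $(X_n)$ from $x_0$ under $P^+$, frozen when it reaches level $B$. Let $I_t(x)$ indicate that this path visits $x$, and let $n_x$ be the time of the first visit. Let $L_{x,j}$ be the product of the ratios $P/P^+$ over the next $j$ steps, where frozen steps contribute 1.

Fix $\lambda\in[0,1)$ and put $c_j=(1-\lambda)\lambda^{j-1}$ for $j\ge1$. Set $J_t=1$ at level $B$ and $J_0=0$ in the interior. Each visited interior state is updated by
$$J_t(x)=(1-\gamma_t)J_{t-1}(x)+\gamma_t\sum_{j\ge1}c_jL_{x,j}\,J_{t-1}(X_{n_x+j}),\tag{2}$$
and the other states are left unchanged. This is the update (15) of Randhawa and Juneja [2004], with the terminal reward written as a boundary value. The step-sizes $\gamma_t\in[0,1]$ are deterministic and may depend on $B$.

Throughout, $C,c>0$ and $\theta\in(0,1)$ are constants that may change from line to line. They do not depend on $B$ or on the step-sizes.

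## 3. THE POLYMER REPRESENTATION

### 3.1 Passages and the Conditioned Chain

Attach to each level $\ell$ an independent random element $\omega_\ell$, consisting of one independent sequence of uniform variables for each phase. The sequence for phase $i$ drives a *passage*, that is, a path from $(\ell,i)$ until it first reaches level $\ell+1$. A sample path is a concatenation of passages, one from each level. Two facts hold for each of $P'$, $P^+$ and $\tilde P$.

(F1) With probability at least $c$, all passages of a given level end in the same phase. We then call the level *merging*. Indeed, each passage may move within its level to a fixed phase and then take a fixed upward step.

(F2) A passage descends $r$ levels with probability at most $C\theta^r$. This is the Chernoff bound for a Markov additive walk with positive drift.

By (F1), the $P'$-passages for $\ell\in\mathbb Z$ fit together into a unique doubly infinite path. Its law is invariant under level shifts, and we call it the *stationary path*. Let $\delta_i$ be the probability that it visits $(0,i)$.

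The chain conditioned on overflow has kernel $Q(x,y)=P(x,y)J(y)/J(x)$ and is frozen at level $B$. Put $w=Q/P^+$, and let $W_{x,j}$ be the product of $w$ over the $j$ steps following $n_x$. Write $\delta(x)=EI_t(x)$ and $b(x)=\min(\ell(x),B-\ell(x))$.

LEMMA 3.1.

(i) *The probabilities under $Q$ and $\tilde P$ of a finite path in levels $1,\dots,B$, stopped at level $B$, are within constant factors of each other. Also $|Q(x,y)-\tilde P(x,y)|\le C\theta^{b(x)}$.*

(ii) *For interior $x=(\ell,i)$ we have $\delta(x)\ge c$ and $|\delta(x)-\delta_i|\le C\theta^{b(x)}$.*

(iii) *For fixed $k\ge1$, $E[I_t(x)W_{x,j}^k]\le C\rho(k)^j$.*

PROOF. (i) Let $u(x)=J(x)z^B/h(x)$, so that $Q(x,y)=\tilde P(x,y)u(y)/u(x)$. By a change of measure, $u(x)$ is the $\tilde P$-expectation of $1/h_i$, with $i$ the phase on arrival at level $B$, on the event that level $B$ is reached first. The positive drift and Assumption 2.1(a) give $c\le u\le C$. By (F1) and (F2), $|u(y)-u(x)|\le C\theta^{b(x)}$ for neighboring states $x,y$.

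(ii) Every level is visited, so Assumption 2.1(b) gives $\delta(x)\ge c$. Now drive the sample path and the stationary path by the same $\omega$, and write $b=b(x)$. Outside an event of probability $C\theta^b$:

- some level in $[\ell-b/2,\ell)$ is merging;
- no passage from a level $\ge\ell-b/2$ reaches the modified rows;
- no passage from above $\ell+b/2$ descends to $\ell$.

The two paths then agree on whether $x$ is visited, and on the $\lfloor b/2\rfloor-1$ steps after the first visit.

(iii) By (i) and $P^+\ge P'$, the expectation is at most $C$ times the $k$th moment under $P'$ of a stopped product of $j$ ratios $\tilde P/P'$. This product is a martingale, so removing the stopping increases the moment. The unstopped moment is at most $C\rho(k)^j$. □

### 3.2 Random Matrices and a Backward Particle

Let $R_t=J_t/J$ and $c_0=-1$. Then (2) becomes
$$R_t=A_tR_{t-1},\qquad A_t=\mathrm{Id}+\gamma_tG_t,\qquad G_t(x,y)=I_t(x)\sum_{j\ge0}c_jW_{x,j}\mathbf 1\{X_{n_x+j}=y\}.\tag{3}$$
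Here the rows of $G_t$ at level $B$ are zero, and $R_0$ is the indicator of level $B$. The matrices $A_t$ are independent and nonnegative. With $G=EG_t$, the matrix $\mathrm{Id}+\gamma_tG$ is stochastic.

Fix $t$ and generate the paths in the order $t,t-1,\dots,1$, under the following law $\hat{\mathbf P}$. A *particle* starts at $x_0$. Each path runs under $P^+$ until it first visits the position of the particle. If it does so, then with probability equal to the current step-size it takes $j$ *forced* steps under $Q$, where $j$ has law $(c_j)_{j\ge1}$. The particle jumps to the end of this *segment*, and the path continues under $P^+$.

LEMMA 3.2. *For every event $\mathcal A$ determined by the paths,*
$$E[R_t(x_0);\mathcal A]=\hat{\mathbf P}(\mathcal A,\ \text{the particle reaches level }B).$$

PROOF. Suppose the particle is at $x$ when path $s$ is generated. The joint law of this path and the new position $y$ has density $A_s(x,y)$ with respect to the sampling law of the path. Multiply these densities, sum over the positions, and use (3). □

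The particle is a Markov chain with transition matrices $\mathrm{Id}+\gamma_sG$. Its segments may be sampled in advance: take one $Q$-path from $x_0$ to level $B$ and cut it independently after each step with probability $1-\lambda$.

### 3.3 Three Constants

Far from the boundaries, $G$ is close to the generator $G_\infty$ of the following continuous-time process. In phase $i$ it jumps at rate $\delta_i$, and with probability $c_j$ a jump consists of $j$ steps of $\tilde P$. Its stationary phase distribution and its velocity are
$$\nu_i=\frac{\pi_i/\delta_i}{\sum_k\pi_k/\delta_k},\qquad V=\frac{v}{(1-\lambda)\sum_k\pi_k/\delta_k}.$$
Let $D>0$ be the asymptotic variance of its level per unit time. We write $\nu(x)=\nu_i$ for $x=(\ell,i)$.

On the stationary path, define $I(x)$ and $W_{x,j}$ as before, using the weights $\tilde P/P'$. For $\lambda<\lambda_c$ put
$$Y_\ell=\sum_i\nu_i\,I(\ell,i)\sum_{j\ge1}\lambda^{j-1}\big(W_{(\ell,i),j}-W_{(\ell,i),j-1}\big),\qquad \sigma^2=\sum_{\ell\in\mathbb Z}\mathrm{Cov}(Y_0,Y_\ell).\tag{4}$$
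The inner sum equals $\sum_{j\ge0}c_jW_{(\ell,i),j}$, as in a row sum of (3). We show in Section A.2 that $0<\sigma^2<\infty$.

## 4. COST AND ERROR OF THE COMBINED METHOD

### 4.1 The Exact Exponent

THEOREM 4.1. *Let Assumption 2.1 hold, and fix $\lambda\in[0,1)$ and $\varepsilon>0$. As $B\to\infty$, algorithm (2) satisfies the following.*

(i) *If $N\ge B^{\psi(\lambda)+\varepsilon}$ and $\gamma_t\equiv2B/(VN)$, then $E\,|J_N(x_0)/J(x_0)-1|\to0$.*

(ii) *Suppose $N\le B^{\psi(\lambda)-\varepsilon}$. For any deterministic step-sizes $\gamma_t\in[0,1]$, and any deterministic convex combination $\hat J$ of $J_1(x_0),\dots,J_N(x_0)$, we have $\hat J/J(x_0)\to0$ in probability.*

For comparison, IS alone needs exponentially many paths. Let $W$ be the product of $w$ along a whole path. By Assumption 2.1(d), Lemma 3.1(i) and the law of large numbers, $Q(W\le e^{cB})\to0$ for some $c>0$. So paths with $W\le e^{cB}$ carry a vanishing share of the mean. All other paths together have sampling probability at most $e^{-cB}$.

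### 4.2 The Limit Law

Let $g_t$ be the $N(0,t)$ density, and let $\xi$ be space-time white noise. With $t_0=u_0=0$, define
$$Z(t)=1+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<t}\int_{\mathbb R^k}\prod_{i=1}^kg_{t_i-t_{i-1}}(u_i-u_{i-1})\,\xi(dt_i,du_i).\tag{5}$$
This has the law of $\mathcal Z(t,0)$, where
$$\partial_t\mathcal Z=\tfrac12\partial_u^2\mathcal Z+\mathcal Z\xi,\qquad \mathcal Z(0,\cdot)=1.$$
Its logarithm is the Hopf–Cole solution of the KPZ equation with flat initial data. Although $EZ(t)=1$, the family $(\log Z(t)+t/24)/t^{1/3}$ is tight as $t\to\infty$ [Corwin and Ghosal 2020, Theorems 1.2 and 1.4]. In particular $Z(t)\to0$ in probability, and we set $Z(\infty)=0$.

THEOREM 4.2. *Let Assumption 2.1 hold and let $\lambda<\lambda_c$. Run algorithm (2) with a constant step-size $\gamma=\gamma_B\to0$ such that*
$$\frac{\sigma^4\gamma^2B}{DV}\to t\in[0,\infty],$$
*and put $n_B=B/(V\gamma)$.*

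(i) *If $\limsup N/n_B<1$, then $J_N(x_0)/J(x_0)\to0$ in probability.*

(ii) *If $\liminf N/n_B>1$, then $J_N(x_0)/J(x_0)$ converges in distribution to $Z(t)$.*

Thus the estimate reaches its limit law abruptly, after about $n_B$ paths. To obtain the law $Z(t)$ with $0<t<\infty$, this number is
$$n_B\sim K(\lambda)\,\frac{B^{3/2}}{\sqrt t},\qquad K(\lambda)=\frac{\sigma^2}{\sqrt{DV^3}}.\tag{6}$$
Different values of $\lambda$, and different changes of measure, produce the same family of limit laws. Their ranking by $K$ therefore does not depend on how error is measured within that family.

*Remark 4.3.* By Lemmas 3.2 and A.1(i), every successful schedule has $\sum_{t\le N}\gamma_t\ge cB$. If $\sum_t\gamma_t^2$ is bounded uniformly in $B$, the Cauchy–Schwarz inequality then forces $N\ge cB^2$. So a fixed Robbins–Monro schedule cannot attain the exponent $3/2$.

### 4.3 The Best Value of λ

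Suppose there is one phase. Let $v$ and $s^2$ be the mean and variance of a step of $\tilde P$, and put $\chi=\rho(2)$. Let $a(\lambda)$ be the generating function, under $\tilde P$, of the time needed to rise one level.

COROLLARY 4.4. *Under Assumption 2.1 with one phase, for $0\le\lambda<\lambda_c=\chi^{-1/2}$,*
$$K(\lambda)=\frac{\chi-1}{1-\lambda^2\chi}\cdot\frac{1+a(\lambda)}{1-a(\lambda)}\cdot\frac{(1-\lambda)^{5/2}}{v^{3/2}\sqrt{s^2(1-\lambda)+v^2(1+\lambda)}}.\tag{7}$$
*Moreover $K'(0)<0$, and $K(\lambda)\to\infty$ as $\lambda\uparrow\lambda_c$. Hence $K$ attains its minimum, and every minimizer lies in $(0,\lambda_c)$.*

PROOF. Every state is visited, so $G_\infty$ generates a compound Poisson process of rate one. Thus
$$V=\frac v{1-\lambda},\qquad D=\frac{s^2}{1-\lambda}+\frac{v^2(1+\lambda)}{(1-\lambda)^2}.$$
The terms of $Y_0$ are martingale differences, so $\mathrm{Var}\,Y_0=(\chi-1)/(1-\lambda^2\chi)$.

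Let $n$ be the time the path takes from level 0 to level $\ell>0$. Then $Y_0$ is a function of those $n$ steps plus $\lambda^nW_{0,n}Y_\ell$. The variable $Y_\ell$ is centered and independent of those steps, and $E[\lambda^nW_{0,n}]=a^\ell$. Hence $\mathrm{Cov}(Y_0,Y_\ell)=a^\ell\,\mathrm{Var}\,Y_0$. Summing over $\ell\in\mathbb Z$ gives (7).

Finally, $a(\lambda)=\tilde p\lambda+O(\lambda^2)$, where $\tilde p<1$ is the probability of an upward step under $\tilde P$. Therefore
$$K'(0)/K(0)=-2(1-\tilde p)-\frac{v^2}{s^2+v^2}<0.$$
The divergence at $\lambda_c$ comes from the first factor in (7). □

By Theorem 4.1, every $\lambda\in(\lambda_c,1)$ is worse than such a minimizer by a power of $B$.

## 5. NUMERICAL ILLUSTRATION

The numbers below are evaluations of (1) and (7), not simulation output. Consider the $M/M/1$ queue with arrival probability $p<1/2$ under $P$ and $q>1/2$ under $P'$. Then
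$$\chi=\frac{(1-p)^2}q+\frac{p^2}{1-q},\qquad a(\lambda)=\frac{1-\sqrt{1-4p(1-p)\lambda^2}}{2p\lambda},\qquad\beta=\sqrt{\frac{p(1-p)}{q(1-q)}}.$$

*Example 5.1.* Take $p=0.3$ and $q=0.9$. Then $1/\beta\approx0.65$ and $\lambda_c\approx0.83$. Table I shows a minimum near $\lambda=0.57$. At $\lambda=0.9$ the cycle condition fails, yet the cost is polynomial, with exponent about $2.15$.

Table I. Relative Cost in Example 5.1

| $\lambda$ | 0 | 0.2 | 0.4 | 0.57 | 0.7 | 0.8 |
|---|---|---|---|---|---|---|
| $K(\lambda)/K(0)$ | 1 | 0.87 | 0.77 | 0.73 | 0.81 | 1.75 |

*Example 5.2.* Take $p=0.1$ and $q=0.6$. Then $\beta<1$, so the cycle condition allows every $\lambda\le1$. However $\lambda_c\approx0.85$, and the exponent diverges as $\lambda\uparrow1$. Choosing $\lambda$ as large as the cycle condition allows can therefore be very costly.

## 6. LIMITATIONS AND OPPORTUNITIES

The finite phase space is essential to our proofs. With several unbounded queues, the probabilities $\delta(x)$ are not bounded below, and the particle can have heavy-tailed waiting times. We make no claim about total population overflow in Jackson networks, where the exponent may be different.

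The lower bound concerns deterministic step-sizes common to all states. With one phase this includes rules based on visit counts, since every path visits every state. It does not cover general state-dependent rules or least-squares TD.

We have not identified the limit law when $N/n_B\to1$ or when $\lambda\ge\lambda_c$. For $\lambda>\lambda_c$, the Lévy-noise limits of Berger and Lacoin [2021] are natural candidates.

## APPENDIX

We use three classical results.

- For martingale differences $d_i$ and $1\le p\le2$, $E|\sum d_i|^p\le2\sum E|d_i|^p$ [von Bahr and Esseen 1965].
- The laws Binomial$(s,\gamma)$ and Poisson$(\gamma s)$ are within total variation distance $\gamma$ [Barbour and Hall 1984].
- Consider an irreducible continuous-time Markov additive process with integer levels, finitely many phases and exponential jump tails. As time $u\to\infty$, the $\ell^1$ distance between its transition probabilities from $y$ and $\nu(x)g_{Du}(\ell(x)-\ell(y)-Vu)$ tends to zero. This is the local limit theorem of Krámli and Szász [1983], applied to the unit-time skeleton.

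From now on we number the iterations in the order in which the particle meets them.

### A.1 Estimates for the Particle

Let $\zeta_s$ be the position of the particle after $s$ iterations, and let $\tau$ be the time it reaches level $B$. Put $\Gamma_s=\gamma_1+\dots+\gamma_s$. For a constant step-size write $M=\mathrm{Id}+\gamma G$.

LEMMA A.1.

(i) *For every starting state and every schedule,*
$$E\max_{s\le n\wedge\tau}|\ell(\zeta_s)-\ell(\zeta_0)-V\Gamma_s|\le C\sqrt{1+\min(\Gamma_n,B)}.$$

(ii) *If $\gamma\le1/2$ and $x$ is interior, then $M^s(y,x)\le C(1+\gamma s)^{-1/2}$.*

(iii) *Along any sequence with $\gamma\to0$, $\gamma s\to\infty$, $y$ interior and $\limsup(\ell(y)+V\gamma s)/B<1$,*
$$\sum_x\big|M^s(y,x)-\nu(x)g_{D\gamma s}(\ell(x)-\ell(y)-V\gamma s)\big|\to0.$$

PROOF. (i) By Lemma 3.1(i) and the positive drift of $\tilde P$, the $Q$-chain visits each interior state at most $C$ times in expectation. The particle jumps from $x$ with probability $\gamma_s\delta(x)\ge c\gamma_s$. Hence
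$$\sum_s\gamma_s\hat{\mathbf P}(\zeta_{s-1}=x)\le C.\tag{8}$$

The Poisson equation for the phase gives a function $F(\ell,i)=\ell+f_i$ with $G_\infty F=V$. Lemma 3.1 gives $|GF(x)-V|\le C\theta^{b(x)}$. By (8), $F(\zeta_{s\wedge\tau})-V\Gamma_{s\wedge\tau}$ is a martingale plus a term whose total variation has expectation at most $C$. The martingale increments have conditional variance at most $C\gamma_s$ before $\tau$. By (8) again, their total variance is at most $C\min(\Gamma_n,B)$. Doob's inequality proves (i).

(ii) The probability of at most $c\gamma s$ jumps by time $s$ is at most $Ce^{-c\gamma s}$. Given the successive positions, the holding times are independent geometric variables with parameters in $[c\gamma,\gamma]$. Each has a characteristic function bounded in modulus by $(1+c\omega^2/\gamma^2)^{-1/2}$ for $|\omega|\le\pi$. By Fourier inversion, for $k\ge1$ the sum of $k+1$ of them has all point probabilities at most $C\gamma/\sqrt k$.

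Divide this by the jump probability $\gamma\delta(x)$. We find that the probability of being at $x$ at time $s$ after exactly $k$ jumps is at most $Ck^{-1/2}$ times the probability that jump $k$ lands at $x$. The latter probabilities sum to at most $C$. Summing over $k>c\gamma s$ proves (ii).

(iii) Let $u=(\gamma s)^{1/4}$ and run the particle for $\lfloor u/\gamma\rfloor$ iterations. By (i), its level is then $\ell(y)+Vu+O(\sqrt u)$ in probability. From that time on, couple it with the chain $\mathrm{Id}+\gamma G_\infty$.

With probability tending to one, the latter chain stays between levels $cu$ and $(1-c)B$ until time $s$. While both chains are at $x$, they separate with probability at most $C\gamma\theta^{b(x)}$ per iteration. By (8), the coupling succeeds with probability tending to one. Now apply Poisson approximation and the local limit theorem to $(\mathrm{Id}+\gamma G_\infty)^{s-\lfloor u/\gamma\rfloor}$. The initial period has no effect, because $u=o(\sqrt{\gamma s})$. □

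For the particle started at $x_0$, part (i) implies
$$\hat{\mathbf P}(\tau\le n)\to\begin{cases}0&\text{if }\limsup V\Gamma_n/B<1,\\1&\text{if }\liminf V\Gamma_n/B>1.\end{cases}\tag{9}$$

### A.2 Estimates for the Noise

Let $\Xi_s=G_s-G$. Consider a deterministic finitely supported array $f$, indexed by times $s_1<\dots<s_k$ and pairs $(x_i,y_i)$ with $x_i$ interior. Put
$$\langle f,\Xi\rangle=\sum f\prod_{i=1}^k\Xi_{s_i}(x_i,y_i),\qquad [f]_p^p=\sum|f|^p\prod_{i=1}^k\theta_1^{|\ell(x_i)-\ell(y_i)|}.$$

LEMMA A.2. *Let $1<p\le2$ and $\lambda^p\rho(p)<1$. There are $C$ and $\theta_1\in(0,1)$ such that $E|\langle f,\Xi\rangle|^p\le C^k[f]_p^p$ for all $k$ and $f$.*

PROOF. Consider first a single iteration and a function $f(x,y)$. Then $\langle f,\Xi\rangle=\sum_{x}\sum_{j\ge0}(U_{x,j}-EU_{x,j})$, where
$$U_{x,j}=c_jI(x)W_{x,j}f(x,X_{n_x+j}).$$
Let $f_j(x)$ be the largest $|f(x,y)|$ over states $y$ reachable from $x$ in at most $j$ steps. Choose $p'>p$ with $\lambda^{p'}\rho(p')<1$. Lemma 3.1(iii) gives $\|U_{x,j}\|_{p'}\le C\theta^jf_j(x)$.

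Write $\ell=\ell(x)$ and consider the window $\omega_{\ell-r},\dots,\omega_{\ell+r+j}$. Suppose that some level in $[\ell-r,\ell)$ is merging, or that $\ell-r\le1$. Suppose also that no passage from above $\ell+r$ descends to $\ell$. Then $U_{x,j}$ equals a fixed function of the window. By (F1) and (F2), resampling $\omega$ outside the window therefore changes $U_{x,j}$ with probability at most $C\theta^r$.

Hölder's inequality now bounds the $L^p$ distance from $U_{x,j}$ to its conditional expectation given the window by $C\theta^{j+r}f_j(x)$. Telescoping these conditional expectations gives
$$U_{x,j}-EU_{x,j}=\sum_{r\ge0}U_{x,j,r},\qquad\|U_{x,j,r}\|_p\le C\theta^{j+r}f_j(x),\tag{10}$$
where $U_{x,j,r}$ is centered and depends only on its window.

For fixed $j$ and $r$, split the states into $C(j+r+1)$ classes with disjoint windows. Applying the von Bahr–Esseen inequality within each class yields
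$$\Big\|\sum_xU_{x,j,r}\Big\|_p\le C(j+r+1)\theta^{j+r}\Big(\sum_xf_j(x)^p\Big)^{1/p}\le C(j+r+1)\theta^{j+r}\theta_1^{-Cj}[f]_p.\tag{11}$$
For $\theta_1$ close to one, this is summable in $j$ and $r$.

In the general case, group the terms by the value of $s_k$. The groups are martingale differences. Apply the von Bahr–Esseen inequality, and then apply the single-iteration bound conditionally on the earlier iterations. Induction on $k$ completes the proof. □

Let $\lambda<\lambda_c$, so that $p=2$ is allowed. The decomposition (10) applies also to the stationary path. It gives $|\mathrm{Cov}(Y_0,Y_\ell)|\le C\theta^{|\ell|}$, so $\sigma^2$ is finite.

To see that $\sigma^2>0$, fix a phase $i_*$ in which $P'$ and $\tilde P$ differ. By (4), $Y_1+\dots+Y_n=\sum_mq_m(w_m-1)$, where $w_m$ is the weight of step $m$ and $q_m\ge0$ is predictable. At the first visit to $(\ell,i_*)$, for $1\le\ell\le n$, we have $q_m\ge\nu_{i_*}$. Hence the variance is at least $cn$.

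Define time and space scales, and the *scaled coordinates* of $(s,x)$, by
$$T=\frac D{\sigma^4\gamma^3},\qquad H=\frac D{\sigma^2\gamma},\qquad z(s,x)=\Big(\frac sT,\frac{\ell(x)-V\gamma s}H\Big).$$
They satisfy $H^2=D\gamma T$ and $\sigma^2\gamma^2T=H$.

LEMMA A.3. *Let $\lambda<\lambda_c$, $\gamma\to0$, $n/T\to t\in(0,\infty)$ and $\limsup V\gamma n/B<1$. For continuous $\phi$ with compact support in $(0,t)\times\mathbb R$, put*
$$\xi_B(\phi)=\frac\gamma H\sum_{s,x,y}\phi(z(s,x))\,\nu(x)\,\Xi_s(x,y).$$
*Any finite collection of these variables converges jointly in distribution to the corresponding integrals $\int\phi\,d\xi$.*

PROOF. By linearity it suffices to treat one $\phi$. Let $Y^B_\ell$ be the sum of $\nu(x)\Xi_s(x,y)$ over all $y$ and all $x$ at level $\ell$. The rows of $G$ sum to zero, so $Y_\ell^B$ is the analogue of (4) for the sample path.

On the support of $\phi$ we have $b(x)\to\infty$ uniformly. The coupling and the moment bounds of Lemma 3.1 give $Y_\ell^B-Y_\ell\to0$ in $L^2$, uniformly there. By (10), the covariances of the $Y^B_\ell$ decay exponentially, uniformly in $B$. Since $\phi$ is uniformly continuous, iteration $s$ contributes variance
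$$(\gamma/H)^2\Big(H\sigma^2\int\phi(s/T,u)^2\,du+o(H)\Big).$$
Summing over $s$ gives $\mathrm{Var}\,\xi_B(\phi)\to\int\phi^2$.

Now keep only the terms of (10) with $j+r\le R$. By (11), the $L^2$ error tends to zero as $R\to\infty$, uniformly in $B$. The weights $w$ are bounded, so each iteration then contributes an independent centered variable of size at most $C_R\gamma$. Lindeberg's theorem completes the proof. □

### A.3 The Chaos Expansion

Take a constant step-size $\gamma\le1/2$. Let $\mu_n$ be row $x_0$ of $A_1\cdots A_n$. Let $m_n$ be its total mass and $r_n$ its mass at level $B$. Then $r_N$ has the law of $R_N(x_0)$.

The sequence $m_n$ is a nonnegative martingale with mean one. The sequence $r_n$ is nondecreasing, with $r_n\le m_n$ and $Er_n=\hat{\mathbf P}(\tau\le n)$. Consequently
$$E|r_N-m_n|\le2\hat{\mathbf P}(\tau>n)\qquad\text{for }N\ge n.\tag{12}$$

Expand $A_s=M+\gamma\Xi_s$ and use that $M$ is stochastic. This gives $m_n=1+\sum_{k\ge1}\langle f_k,\Xi\rangle$, where
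$$f_k=\gamma^k\prod_{i=1}^kM^{s_i-s_{i-1}-1}(y_{i-1},x_i),\qquad 0=s_0<s_1<\dots<s_k\le n,\quad y_0=x_0.$$
By Lemma A.1(ii), for $d\ge1$,
$$\sum_{x\text{ interior}}M^{d-1}(y,x)^p\le C(\gamma d)^{-(p-1)/2}.\tag{13}$$
Bound the indicator of $s_k\le n$ by $e^{k-ks_k/n}$, and sum over each gap $s_i-s_{i-1}$ separately. For $p$ as in Lemma A.2 we obtain
$$E|\langle f_k,\Xi\rangle|^p\le C^k[f_k]_p^p\le\Big(C\gamma^{p-1}(\gamma n/k)^{(3-p)/2}\Big)^k.\tag{14}$$

If $\lambda<\lambda_c$ and $n\le n'=O(T)$, the same computation with $p=2$ and $s_k$ restricted to $(n,n']$ gives
$$E(m_{n'}-m_n)^2\le C\sqrt{(n'-n)/T}.\tag{15}$$

### A.4 Proof of Theorem 4.1

*Part (i).* Here $\gamma N=2B/V$ and $\gamma\le CB^{1-\psi-\varepsilon}$. Since $(\kappa-1)(1-\psi)=(\kappa-3)/2$, we can choose $p<\kappa$ close enough to $\kappa$ that
$$\gamma^{p-1}B^{(3-p)/2}\to0.$$
Then (14) and Minkowski's inequality give $m_N\to1$ in $L^p$. By (9) and (12), $r_N\to1$ in $L^1$.

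*Part (ii).* For each $t\le N$ we construct an event $\mathcal A_t$, determined by the first $t$ simulated paths, such that uniformly in $t$,
$$\mathbf P(\mathcal A_t)=o(1/N),\qquad\hat{\mathbf P}(\mathcal A_t^c,\ \tau\le t)=o(1).\tag{16}$$
Here $\mathbf P$ is the sampling law. This suffices: the union of the $\mathcal A_t$ has probability $o(1)$, and by Lemma 3.2 the expectation of $\hat J/J(x_0)$ on its complement is $o(1)$.

Fix $t$ and number these paths backward. For $s\le t$ define the tube
$$\mathcal T_s=\{x\text{ interior}:|\ell(x)-V\Gamma_{s-1}|\le\sqrt B\log B\}.$$
There are at most $CN\sqrt B\log B$ pairs $(s,x)$ with $x\in\mathcal T_s$. By Lemma A.1(i), with $\hat{\mathbf P}$-probability $1-O(1/\log B)$, every segment used by the particle starts inside the tube. On $\{\tau\le t\}$ the particle uses all segments of its presampled $Q$-path. The law of that path does not depend on $t$ or on the schedule. We call the levels in $[B/3,2B/3]$ *middle* levels.

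*Case $\kappa=2$.* Let $S$ be the sum of $w-1$ over the steps taken at the first visit of path $s$ to $x$, for all $s\le t$ and all visited $x\in\mathcal T_s$. The sum has at most $CB^{2-\varepsilon}\log B$ terms, and they are bounded. Under $\mathbf P$, taken in their order of occurrence, they are martingale differences. Put $\mathcal A_t=\{S\ge c_1B\}$. For any fixed $c_1>0$, Azuma's inequality gives
$$\mathbf P(\mathcal A_t)\le\exp(-cB^\varepsilon/\log B)=o(1/N).$$

Under $\hat{\mathbf P}$, reveal before each step whether it is forced. An unforced step contributes conditional mean zero. A forced step from $x$ contributes
$$\sum_y\frac{Q(x,y)^2}{P^+(x,y)}-1\ge0.$$
For large $B$ this is at least $c$ when $x$ has phase $i_*$ and lies at a middle level.

At each new level, the presampled path has conditional probability at least $c$ of starting a segment in phase $i_*$ before it leaves that level. Hence at least $cB$ segments start in phase $i_*$ at middle levels, with probability tending to one. The first step of a segment is taken at a first visit, so it is counted in $S$ whenever the segment starts inside the tube.

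It follows that on $\{\tau\le t\}$, outside an event of probability $o(1)$, the compensator of $S$ is at least $c_2B$. The martingale part has variance $o(B^2)$. Taking $c_1=c_2/2$ proves (16).

*Case $\kappa<2$.* Put $\mu=(\log\rho)'(\kappa)$ and $\Delta=\mu+\log\lambda$. Since $\log\lambda=-\kappa^{-1}\log\rho(\kappa)$, and $\log\rho$ is convex, zero at 0 and not linear on $[0,\kappa]$, we have $\Delta>0$. For a small $\eta>0$ let
$$j=\Big\lfloor\frac{(1-\eta)\log B}{(\kappa-1)(\Delta+\eta)}\Big\rfloor.$$
Call $j$ consecutive steps *heavy* if the product $\tilde W$ of their ratios $\tilde P/P'$ is at least $e^{j(\mu-\eta)}$. Call path $s$ *marked* if its first visit to some middle-level state of $\mathcal T_s$ is followed by $j$ heavy steps.

Since $j=O(\log B)$, such steps do not reach the boundaries. By Markov's inequality, under $P'$ they are heavy with probability at most
$$C\rho(\kappa)^je^{-\kappa j(\mu-\eta)}=Ce^{-\kappa j(\Delta-\eta)}\le CB^{-\kappa/(\kappa-1)+O(\eta)}.$$
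Note that $\psi+\frac12=\kappa/(\kappa-1)$. For small $\eta$ and large $B$, the expected number of marked paths is therefore at most $B^{-\varepsilon/2}$. Let $\mathcal A_t$ be the event that at least $k$ paths are marked. The paths are independent, so $\mathbf P(\mathcal A_t)\le B^{-k\varepsilon/2}$. This is $o(1/N)$ for a large fixed $k$.

Now tilt $P'$ by $(\tilde P/P')^\kappa$ and normalize with the Perron root and eigenvector. Under the tilted chain, $j^{-1}\log\tilde W\to\mu$ in probability. Let $\mathcal E=\{|\log\tilde W-j\mu|\le j\eta\}$. Writing $E'$ for expectation under $P'$, we get
$$\tilde P(\mathcal E)\ge e^{-(\kappa-1)j(\mu+\eta)}E'[\tilde W^\kappa;\mathcal E]\ge c\rho(\kappa)^je^{-(\kappa-1)j(\mu+\eta)}.$$

Consider the first arrival of the presampled path at a middle level. By Lemma 3.1(i), the conditional probability that a segment starts there, has length at least $j$, and begins with $j$ heavy steps is at least
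$$c\lambda^j\rho(\kappa)^je^{-(\kappa-1)j(\mu+\eta)}=ce^{-j(\kappa-1)(\Delta+\eta)}\ge cB^{-(1-\eta)}.$$
Middle levels spaced $j+1$ apart give at least $cB/\log B$ successive trials that use disjoint steps. So at least $k$ trials succeed, with probability tending to one. Different segments belong to different paths. Hence on $\{\tau\le t\}$ at least $k$ paths are marked, unless the particle leaves the tube. This proves (16). □

### A.5 Proof of Theorem 4.2

Part (i) follows from (9), because $Er_N=\hat{\mathbf P}(\tau\le N)$. For part (ii) we first show that, under the hypotheses of Lemma A.3,
$$m_n\Rightarrow Z(t).\tag{17}$$

By (14), $E\langle f_k,\Xi\rangle^2\le(C/\sqrt k)^k$, uniformly in $B$. It therefore suffices to prove joint convergence of finitely many terms of the expansion.

Let $F_k$ be the product of Gaussian kernels in (5). It is square integrable on $\{0<t_1<\dots<t_k<t\}\times\mathbb R^k$. For a continuous function $\Phi$ with compact support in this set, define
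$$f_\Phi=(\gamma/H)^k\,\Phi\big(z(s_1,x_1),\dots,z(s_k,x_k)\big)\prod_{i=1}^k\nu(x_i).$$
We claim that
$$\limsup_{B\to\infty}\,[f_k-f_\Phi]_2\le C^k\|F_k-\Phi\|_{L^2}.\tag{18}$$

Write $z(s_i,x_i)=(t_i,u_i)$. First discard from $f_k$ the terms in which some $t_i-t_{i-1}<\eta$ or some $|\ell(x_i)-\ell(y_i)|>1/\eta$. By (13), their squared norm is $O(\sqrt\eta+\theta_1^{1/\eta})$.

Next, for $i=1,\dots,k$ in turn, replace the factor $M^{s_i-s_{i-1}-1}(y_{i-1},x_i)$ by
$$H^{-1}\nu(x_i)\,g_{t_i-t_{i-1}}(u_i-u_{i-1}),$$
and then discard the terms with $|u_i|>R$. At stage $i$ we have $|u_{i-1}|\le R$ and $H=O(\sqrt B)$, so Lemma A.1(iii) applies uniformly. Together with Lemma A.1(ii), it shows that the squared replacement errors, summed over $x_i$, are $o(1/H)$. Each other factor has squared sum $O(1/H)$, and $\gamma^2T/H$ is constant. So each replacement changes the array by $o(1)$ in norm. For fixed $\eta$, the discarded Gaussian tails are uniformly small as $R\to\infty$.

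The squared distance from the remaining array to $f_\Phi$ is at most $C^k$ times a Riemann sum for the squared distance from the truncated $F_k$ to $\Phi$, plus $O(\theta_1^{1/\eta})$. Letting $B\to\infty$, then $R\to\infty$, then $\eta\to0$ proves (18).

Consider products $\Phi=\phi_1\otimes\dots\otimes\phi_k$ whose factors are continuous and compactly supported, with disjoint and increasing time supports. Their linear combinations are dense in $L^2$ of the above set. For such a product,
$$\langle f_\Phi,\Xi\rangle=\prod_{i=1}^k\xi_B(\phi_i).$$
By Lemma A.3, these variables converge, jointly in $\Phi$ and $k$, to $\prod_i\int\phi_i\,d\xi$. This is the iterated integral of $\Phi$. Lemma A.2, the bound (18) and the Itô isometry now give (17).

It remains to treat the three ranges of $t$ in the theorem. Observe that $n_B/T=\sigma^4\gamma^2B/(DV)\to t$. For small $\eta>0$ put $n^\pm=\lfloor(1\pm\eta)n_B\rfloor$, so that $N\ge n^+$ for large $B$. By (9) and (12), $r_N-m_{n^+}\to0$ in $L^1$.

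If $t=0$, then (14) gives $m_{n^+}\to1$ in $L^2$, and hence $r_N\to1=Z(0)$.

If $0<t<\infty$, then (17) gives $m_{n^-}\Rightarrow Z((1-\eta)t)$, and (15) gives $E(m_{n^+}-m_{n^-})^2\le C\sqrt\eta$. The process $Z$ is continuous in $L^2$. Letting $\eta\to0$ yields $r_N\Rightarrow Z(t)$.

If $t=\infty$, fix $t'\in(0,\infty)$ and put $n=\lfloor t'T\rfloor$, so that $n=o(n_B)$. Since $\min(m_s,1)$ is a supermartingale, (17) gives
$$\limsup E\min(r_N,1)\le\lim E\min(m_n,1)=E\min(Z(t'),1).$$
The right side tends to zero as $t'\to\infty$, so $r_N\to0$ in probability. □
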